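# Convergence Rates of Maximum Association Estimators at Elliptical Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum association estimators select the projections of two random vectors that maximize a bivariate association measure. The Kendall and Spearman correlations are recommended for this purpose, and they exist without moment conditions. We ask whether the estimated weighting vectors can also do without such conditions. We determine their exact convergence rate, in fixed dimension, at every elliptical distribution with nonsingular scatter, no atom, and a simple largest canonical correlation. The rate is $\sqrt n$ if and only if the marginal distribution has a finite mean and a square integrable density. We also characterize asymptotic normality under arbitrary scalar normalization. At the $t$-distribution with $\nu<1$ degrees of freedom, the rate is $n^{1/(3-\nu)}$, and the limit maximizes a sum of fractional Brownian fields with quadratic drift. For a univariate response, the efficiency of the Kendall estimator relative to the Pearson estimator can be arbitrarily small at contaminated normal distributions. Finally, we construct association measures whose weighting vectors are asymptotically normal at rate $\sqrt n$ throughout this elliptical model. For a univariate response, their efficiency at a given normal distribution can be brought arbitrarily close to one.

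## 1. Introduction

The relation between a $p$-dimensional variable $X$ and a $q$-dimensional variable $Y$ is often summarized by one linear combination of each. Given a bivariate association measure $R$, called the *projection index*, Alfons, Croux, and Filzmoser (2017) defined the *weighting vectors*

$$(\alpha_R,\beta_R)=\operatorname*{argmax}_{\|\alpha\|=\|\beta\|=1}R(\alpha^tX,\beta^tY).\tag{1}$$

They derived influence functions at elliptical distributions and, for $q=1$, asymptotic variances. Their results favor the Kendall and Spearman correlations, which need no moments to be defined and are efficient at the normal model.

For fixed projections, a rank correlation is estimated at rate $\sqrt n$ whatever the distribution. This article asks whether the same holds for the projections that maximize it. There are two obstacles. An observation far out in an irrelevant direction may have an ordinary rank, and a slight turn of $\alpha$ then carries it across the whole sample. Similarly, a slight turn may carry an ordinary observation across a tight central cluster. We show that one function measures both effects and gives the exact rate.

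Earlier work gives sufficient conditions for regular behavior. For $q=1$, the Kendall index yields the estimator of Han (1987). Sherman (1993) proved its asymptotic normality in a regression model, assuming that the projected kernel is twice differentiable with a square integrable gradient. Fan et al. (2020) extended this theory to increasing dimensions. Jin and Cui (2010) proved asymptotic normality for (1) under regularity conditions which, as reported by Alfons et al. (2017), cover elliptical distributions. Our conditions are necessary and sufficient within the elliptical model. They show that, for rank correlations, no normality theorem can cover the whole model.

Our slow rates lie between the usual rate and the cube root rate of Kim and Pollard (1990). A fractional Brownian motion with parabolic drift was obtained by McKeague and Sen (2010) in a misspecified regression on fractional Brownian trajectories. Here such limits arise from finite-dimensional observations with a smooth density. The reduction to an empirical process follows Sherman (1993, 1994). The main work is to analyze that process when its gradient has no second moment.

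Sections 3 and 4 give the rates, limit laws, and efficiencies. Section 5 shows that a different projection index restores the rate $\sqrt n$. All proofs are in the Appendix.

## 2. Definitions and Basic Properties

### 2.1. Elliptical Model

Let $p\ge q\ge1$, $p\ge2$, and $d=p+q$. We assume the following throughout.

**(A)** The observations are iid copies of $(X,Y)$, a nonsingular affine image of $W=D\omega$. Here $\omega$ is uniform on the unit sphere of $\mathbb R^d$, and $D>0$ is independent of $\omega$. The canonical correlations of the scatter matrix satisfy $\rho_1>\rho_2$, where $\rho_2=0$ if $q=1$.

Put $\rho=\rho_1$ and $\sigma=\sqrt{1-\rho^2}$. By affine equivariance we use canonical coordinates: the center is zero, $\Sigma_{XX}=I$, $\Sigma_{YY}=I$, and $\Sigma_{XY}$ is diagonal with entries $\rho_j$. Write $X=(U,X_\perp)$ and $Y=(V,Y_\perp)$, where $U=X_1$ and $V=Y_1$.

All unit projections of $W$ have the same distribution function $F$ and density $f$. Two unit projections whose directions have inner product $\varrho$ have a joint law $F_\varrho$, and we set $\kappa(\varrho)=R(F_\varrho)$. Primes on random variables denote independent copies.

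The estimators are measurable maximizers of the sample version of (1), up to an error $o_P(1/n)$ in the criterion. After fixing their common sign, write

$$\hat\alpha\propto(1,\hat a),\qquad \hat\beta\propto(1,\hat b),\qquad \hat\theta=(\hat a,\hat b).$$

These are smooth local coordinates on the spheres, so $\|\hat a\|$ and $\|\hat b\|$ have the orders of the estimation errors. Terms involving $b$ are absent if $q=1$. With $\Pi$ the block of $\Sigma_{XY}$ belonging to $(X_\perp,Y_\perp)$, define

$$A=\begin{pmatrix}\rho I&-\Pi\\-\Pi^t&\rho I\end{pmatrix},\qquad M=\kappa'(\rho)A.$$

By (A), the matrix $A$ is positive definite.

### 2.2. Kendall and Spearman Correlation

The sample versions are

$$\hat R_K=\frac{\sum_{i,j}\operatorname{sign}(u_i-u_j)\operatorname{sign}(v_i-v_j)}{n(n-1)},\qquad \hat R_S=\frac{3\sum_{i,j,l}\operatorname{sign}(u_i-u_j)\operatorname{sign}(v_i-v_l)}{n^3-n}.$$

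Let $J=2F-1$, and let $G_\varrho(u,v)$ be the mean of $\operatorname{sign}(U-u)\operatorname{sign}(V-v)$ under $F_\varrho$. The influence functions (see Croux and Dehon 2010) are

$$\phi_\varrho(u,v)=\begin{cases}2\{G_\varrho(u,v)-\kappa(\varrho)\}&\text{(Kendall)},\\ 3\{J(u)J(v)+EG_\varrho(u,U')+EG_\varrho(U',v)-\kappa(\varrho)\}&\text{(Spearman)}.\end{cases}\tag{2}$$

We write $\phi=\phi_\rho$. Differentiation gives

$$\partial_u\phi(u,v)=\begin{cases}4f(u)\{2P(V\le v\mid U=u)-1\}&\text{(Kendall)},\\ 6f(u)\{J(v)-E[J(V)\mid U=u]\}&\text{(Spearman)}.\end{cases}\tag{3}$$

For both indices, $\kappa'$ is continuous and positive on $(-1,1)$; see Section A.1.

### 2.3. Crowding Function

The *crowding function* compares the gap between two projected observations with the size of a third:

$$m(r)=P(|U'-U''|\le rD).\tag{4}$$

Since $d\ge3$, the density of $\omega_1$ is bounded, symmetric, and unimodal. The variables $U$ and $U'-U''$ are scale mixtures of $\omega_1$, so their densities are symmetric and unimodal. Hence $m$ is concave, and monotone convergence gives

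$$m(r)/r\ \uparrow\ 2E(D)\int f^2\qquad\text{as } r\downarrow0,\tag{5}$$

where the limit may be infinite. Let $\delta_n$ be the unique positive solution of

$$n\delta_n^3=m(\delta_n).\tag{6}$$

Then $cn^{-1/2}\le\delta_n=o(n^{-1/3})$ for some $c>0$.

## 3. Convergence Rates and Limit Distributions

A positive random sequence has *exact order* $\delta_n$ if its ratio to $\delta_n$ and the inverse ratio are both $O_P(1)$.

**Theorem 1.** *Assume (A), and let $R$ be the Kendall or Spearman correlation. Then $\|\hat a\|$ has exact order $\delta_n$, and so does $\|\hat b\|$ if $q\ge2$. In particular, the weighting vectors are $\sqrt n$-consistent if and only if*

$$E|U|<\infty\quad\text{and}\quad\int f^2<\infty.\tag{7}$$

*Under (7), $\sqrt n\,\hat\theta$ converges to the nonsingular distribution $N(0,M^{-1}E[\xi\xi^t]M^{-1})$, where*

$$\xi=\big(\partial_u\phi(U,V)X_\perp,\ \partial_v\phi(U,V)Y_\perp\big).$$

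This covariance agrees with the influence functions of Alfons et al. (2017), so (7) is the exact range in which they describe the sampling distribution. The estimated maximum association itself is $\sqrt n$-consistent even when (7) fails. The proof shows that it differs from the sample rank correlation of $(U,V)$ by $O_P(\delta_n^2)=o_P(n^{-1/2})$.

Light tails do not guarantee (7). Let $W=SN$, with $N$ standard normal and $S^2$ an independent gamma variable of shape $\mu<1/4$. Then $U'-U''$ is a normal mixture whose variance is gamma with shape $2\mu$. Thus $P(|U'-U''|\le x)\asymp\min(1,x^{4\mu})$ and $\delta_n\asymp n^{-1/(3-4\mu)}$. All moments are finite here, so the Pearson index attains the rate $\sqrt n$ while the rank indices do not.

The shape of the limit is governed by

$$\Omega(r)=E\{\phi(U+rX_2,V)-\phi(U,V)\}^2,$$

which we show to be of order $r\,m(r)$ as $r\downarrow 0$. For $1/2\le H\le1$, let $B_1$ and $B_2$ be independent fractional Brownian fields on $\mathbb R^{p-1}$ and $\mathbb R^{q-1}$. They are continuous centered Gaussian fields with $B_i(0)=0$ and $E\{B_i(x)-B_i(y)\}^2=\|x-y\|^{2H}$. Put

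$$T_H=\operatorname*{argmax}_{\theta=(a,b)}\Big\{B_1(a)+B_2(b)-\tfrac12\theta^tM\theta\Big\}.\tag{8}$$

**Theorem 2.** *Under the assumptions of Theorem 1, the following hold.*

*(a) There are constants $c_n>0$ such that $c_n\hat a$ has a nonsingular normal limit if and only if $\Omega(r)/r^2$ is slowly varying at zero.*

*(b) Suppose that (7) fails and that $\Omega$ is regularly varying at zero with index $2H$. If $\tau_n\to0$ and $n\tau_n^4\sim\Omega(\tau_n)$, then $\hat\theta/\tau_n\to_dT_H$. The limit is $N(0,M^{-2})$ for $H=1$ and is not normal for $H<1$.*

All three kinds of behavior occur in the $t$ family. Let $\chi(u)=\phi(u,+\infty)$, and write the trivariate spherical $t_\nu$ density as $c_\nu(\nu+\|x\|^2)^{-(\nu+3)/2}$. Define $K_1=\pi^{-1}\int(\chi')^2$ and, for $0<\nu<1$,

$$K_\nu=c_\nu\iiint\frac{\{\chi(u+x)-\chi(u)\}^2}{(x^2+z^2)^{(\nu+3)/2}}\,du\,dx\,dz.$$

**Corollary 1.** *Under the assumptions of Theorem 1, let $(X,Y)$ have a multivariate $t_\nu$ distribution.*

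*(a) If $\nu>1$, then $\sqrt n\,\hat\theta$ is asymptotically normal.*

*(b) If $\nu=1$, then $\sqrt{n/\log n}\,\hat\theta\to_dN(0,K_1M^{-2}/2)$. For the Kendall correlation, this covariance is $(1-\rho^2)A^{-2}$.*

*(c) If $0<\nu<1$, then $0<K_\nu<\infty$ and $(n/K_\nu)^{1/(3-\nu)}\hat\theta\to_dT_{(1+\nu)/2}$.*

## 4. Asymptotic Variances

The same mechanism reduces efficiency when (7) holds. In this section $q=1$. The influence function gives each component of $\hat a$ the asymptotic variance

$$\mathrm{ASV}(R)=\frac{E[X_2^2\,\partial_u\phi(U,V)^2]}{\rho^2\kappa'(\rho)^2},\tag{9}$$

as in Equation (20) of Alfons et al. (2017).

**Proposition 1.** *Assume (A) with $q=1$ and $W=SN$, where $N$ is standard normal and $S>0$ is independent of $N$. For independent copies $S_1,S_2,S_3$ of $S$, let*

$$L=\frac{S_1^2}{\sqrt{S_1^2S_2^2+S_1^2S_3^2+S_2^2S_3^2}}.$$

*Then, with infinite values allowed,*

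$$\mathrm{ASV}(R_K)=\frac{1-\rho^2}{\rho^2}\,4E[L\arctan L]\ \ge\ \frac{1-\rho^2}{\rho^2}\,\frac{2\pi}{3\sqrt3}.\tag{10}$$

The lower bound is the known value at the normal distribution. For the Pearson correlation, the factor $4E[L\arctan L]$ is replaced by the least squares factor $ES^4/(ES^2)^2$.

Consider the contaminated normal model in which $S=s$ with probability $\varepsilon\in(0,1)$ and $S=1$ otherwise. As $s\to\infty$, the Pearson factor tends to $1/\varepsilon$, whereas the Kendall factor is asymptotic to $\sqrt2\,\pi\varepsilon(1-\varepsilon)^2s$. The efficiency of Kendall relative to Pearson therefore tends to zero as the outliers move away. There is thus no analogue of the positive lower bound of Hodges and Lehmann (1956). For $\varepsilon=0.2$, formula (10) gives the following values.

| Outlier scale $s$ | 1 | 3 | 10 | 100 |
|---|---|---|---|---|
| Efficiency of Kendall relative to Pearson | 0.83 | 1.23 | 0.77 | 0.09 |

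At the $t_\nu$ distribution with $\nu>4$, the Pearson factor is $(\nu-2)/(\nu-4)$. By (10), Pearson is more efficient for every $\nu\ge14$. The crossing therefore occurs below the value 27 reported by Alfons et al. (2017).

Other monotone indices also have an infinite variance (9) under very heavy tails. The hypothesis below is an infinitesimal form of monotonicity in the concordance order (Scarsini 1984).

**Proposition 2.** *Assume (A) with $q=1$ and $E|U|=\infty$. Let $\phi$ be the influence function of any projection index such that $v\mapsto\partial_u\phi(u,v)$ is nondecreasing for almost every $u$, and nonconstant for $u$ in a set of positive Lebesgue measure. Then the numerator of (9) is infinite.*

## 5. A Projection Index Without Moment Conditions

Proposition 2 suggests giving up monotonicity, as redescending estimators do. We average Pearson correlations over small subsamples and discard those that are nearly degenerate. As in Oja (1983), triangle areas provide the affine invariance.

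For $k\ge5$ points $\mathbf z=(z_1,\dots,z_k)$ in the plane, let $\lambda(\mathbf z)$ be the smallest area of a triangle formed by three of them, divided by the largest. Choose $\eta>0$ below the value of $\lambda$ at the regular $k$-gon. With $R_P(\mathbf z)$ the Pearson correlation of the points, put

$$w(\mathbf z)=\min\{1,(\lambda(\mathbf z)/\eta-1)_+\},\qquad h(\mathbf z)=w(\mathbf z)R_P(\mathbf z),$$

and set $h=0$ for collinear points. Define

$$R_{k,\eta}(U,V)=E\,h\big((U_1,V_1),\dots,(U_k,V_k)\big)\tag{11}$$

for independent copies of $(U,V)$. The sample version is the corresponding $U$-statistic. This index is symmetric and bounded by one. Nonsingular affine changes of either variable affect only its sign.

**Theorem 3.** *Let $R=R_{k,\eta}$, with $k$ and $\eta$ as above.*

*(a) At every distribution satisfying (A), $\kappa'$ is continuous and positive on $(-1,1)$, and $\sqrt n\,\hat\theta$ converges to a centered normal distribution.*

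*(b) Given $\varepsilon>0$ and a normal distribution satisfying (A) with $q=1$, one can choose $k$ and $\eta$ so that the efficiency relative to the Pearson index exceeds $1-\varepsilon$.*

The weight removes the need for moments through a cancellation. If one point is $x$ times as large as the others, its projection moves $x$ times as fast. The subsample then receives positive weight with probability $O(x^{-2})$, so its contribution to the variance stays bounded.

## 6. Conclusions

Under (A), the rate of rank-based weighting vectors is determined by the crowding function through (6). It is slower than $\sqrt n$ exactly when the mean does not exist or the marginal density is not square integrable. Even at contaminated normal distributions, the Kendall index can be much less efficient than the Pearson index. Theorem 3 shows that the loss of rate can be avoided within projection pursuit.

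Our results concern fixed dimensions and global maximizers. Proposition 2 is a statement about the variance formula and does not give rates for general indices. Direct evaluation of (11) takes $O(n^k)$ operations. Faster versions, and their behavior under arbitrary contamination, remain to be studied.

## Appendix: Proofs

Constants $c,C>0$ may depend on the distribution and the index. Put $\psi(r)=r\,m(r)$. Concavity of $m$ gives

$$\min(x,x^2)\le\psi(xr)/\psi(r)\le\max(x,x^2),\tag{A.1}$$

and $r^2\le C\psi(r)$ for $r\le1$. If (7) fails, then $r^2=o(\psi(r))$ by (5). Unimodality gives $f(u)\le1/(2|u|)$. Also, $f$ and the density of $F_\varrho$ are positive near the origin for $|\varrho|<1$.

Write $V=\rho U+\sigma Z$, with coordinates chosen so that $(U,Z,X_2)=D(\omega_1,\omega_2,\omega_3)$. Replacing $V$ by $V^*=\rho U-\sigma Z$ preserves the law of $(U,V,X_2)$. On the event

$$\mathcal E=\{|\omega_1|\le\sigma/4,\ \omega_2\ge1/2,\ \omega_3\ge1/2\},$$

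we have $V\ge\sigma D/4$, $V^*\le-\sigma D/4$, and $X_2\ge D/2$. The subdensity of $\omega_1$ on $\mathcal E$ is bounded below on $[-\sigma/4,\sigma/4]$.

We use the following standard results, with $\mathbb G_n$ denoting the empirical process.

- **(T1)** For a bounded Euclidean class of kernels, the Hoeffding component of order $j$ is uniformly $O_P(n^{-j/2})$. If the kernels tend to zero in $L^2$ as $\theta\to0$, it is uniformly $o_P(n^{-j/2})$ on shrinking neighborhoods of zero (Sherman 1994).
- **(T2)** The expected supremum of $|\mathbb G_n|$ is at most a constant times the $L^2$ bracketing integral up to the norm of the envelope. Processes $\mathbb G_nf_{n,\theta}$ on a ball have a continuous Gaussian limit if the covariances converge, the functions are asymptotically $L^2$-equicontinuous, the envelopes are $L^2$-bounded and satisfy Lindeberg's condition, and the bracketing integrals are uniformly small near zero (van der Vaart 1998, Corollary 19.35 and Theorem 19.28).
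- **(T3)** Suppose the population criterion falls at least quadratically near zero, and its centered sample increments over $\|\theta\|\le r$ have expected supremum $O(e(r)/\sqrt n)$, with $e(r)/r$ nonincreasing. If $e(\tau_n)=O(\sqrt n\tau_n^2)$, a consistent estimator whose criterion value is at least that at zero, up to $O_P(\tau_n^2)$, is $O_P(\tau_n)$. If rescaled criteria converge weakly, uniformly on compact sets, to a continuous process with a unique maximizer, tight sequences of near maximizers converge to it (van der Vaart and Wellner 1996, Theorems 3.2.5 and 3.2.2).
- **(T4)** For a VC-subgraph class, the expected supremum of $|\mathbb G_n|$ is at most the $L^2$ norm of the envelope times a constant depending on the VC index (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1).

### A.1. Bounds for the Rank Indices

Condition on the radius $\tilde D$ of a two-dimensional marginal of $W$. Under $F_{\cos\vartheta}$, the events $\{U>u\}$ and $\{V>v\}$ are arcs whose centers are $\vartheta$ apart. The length of their symmetric difference is continuous and piecewise linear in $\vartheta$. Its slope is 2 when the two chords cross and 0 otherwise. Thus $G_\varrho(u,v)$ is absolutely continuous in $\varrho$, with

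$$\partial_\varrho G_\varrho(u,v)=\frac{2}{\pi\sqrt{1-\varrho^2}}\,P\{u^2-2\varrho uv+v^2<(1-\varrho^2)\tilde D^2\}.$$

Since $\kappa_S(\varrho)=3EG_\varrho(U',U'')$, its derivative is continuous and positive. The same holds for $\kappa_K(\varrho)=(2/\pi)\arcsin\varrho$. From (2), for $|\varrho|,|\varrho'|\le\rho$,

$$|\phi_\varrho(u,v)-\phi_{\varrho'}(u',v')|\le C\{|F(u)-F(u')|+|F(v)-F(v')|+|\varrho-\varrho'|\}.\tag{A.2}$$

By (2) again, the mixed second difference of $\phi$ over a rectangle is the mass of that rectangle under $8F_\rho$ (Kendall) or $12F\otimes F$ (Spearman).

Define the unit projections

$$U_a=\frac{U+a^tX_\perp}{\sqrt{1+\|a\|^2}},\qquad V_b=\frac{V+b^tY_\perp}{\sqrt{1+\|b\|^2}}.$$

They satisfy $|U_a-U_{a'}|\le\|a-a'\|D$, and likewise for $V_b$. Their joint law is $F_{\rho(\theta)}$, where

$$\rho(\theta)=\frac{\rho+a^t\Pi b}{\sqrt{(1+\|a\|^2)(1+\|b\|^2)}}=\rho-\tfrac12\theta^tA\theta+O(\|\theta\|^4).$$

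Put $g_\theta=\phi_{\rho(\theta)}(U_a,V_b)-\phi(U,V)$ and $\Delta_r(u)=F(u+rD)-F(u-rD)$. Then

$$E\Delta_r(U)^2=P(|U'-U|\le rD,\ |U''-U|\le rD)\le Cr\,m(2r)\le C\psi(r).\tag{A.3}$$

Indeed, the event requires $|U'-U''|\le2rD$. Given $(D,U',U'')$, it also confines $\omega_1$ to an interval of length $2r$. The bound holds for every unit projection in place of $U$. Hence (A.2) gives, for every $\theta$ and $r\le1$,

$$E\sup_{\|\theta'-\theta\|\le r}|g_{\theta'}-g_\theta|^2\le C\psi(r).\tag{A.4}$$

### A.2. Covariance of the Local Process

**Lemma 1.** *Suppose that (7) fails. As $r\downarrow0$, $\Omega(r)\asymp\psi(r)$, and for fixed $\theta=(a,b)$ and $\theta'=(a',b')$,*

$$E(g_{r\theta}-g_{r\theta'})^2=\Omega(r\|a-a'\|)+\Omega(r\|b-b'\|)+o(\psi(r)).\tag{A.5}$$

*Proof.* **Order of $\Omega$.** The upper bound follows from (A.2) and (A.3). For the lower bound, compare the increments at $V$ and $V^*$. This shows that $4\Omega(r)$ is at least the mean square of the mixed difference with corners $(U,V^*)$ and $(U+rX_2,V)$. On $\mathcal E$, this rectangle contains

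$$[U,U+rD/2]\times[-\sigma D/4,\sigma D/4].$$

Let $\Gamma(u)=F(u+rD/2)-F(u)$. The $F\otimes F$ mass of the last rectangle is $\Gamma(U)J(\sigma D/4)$. Its $F_\rho$ mass is at least $\Gamma(U)-Cr$, because a copy with $D'>\sigma D/4$ has $U'$ in the first interval with probability at most $Cr$. For both indices, therefore,

$$\Omega(r)\ge cE\Big[J(\sigma D/4)^2\int_{|x|\le\sigma/4}\Gamma(Dx)^2dx\Big]-Cr^2.$$

For small $r$ we have $\Gamma(Dx)\le Cr$ on $|x|>\sigma/4$, and $\int\Gamma(Dx)dx=r/2$. Extending the integral to $\mathbb R$ thus changes it by $O(r^2)$. Moreover,

$$\int\Gamma(Dx)^2dx=E\Big[\Big(\frac r2-\frac{|U'-U''|}{D}\Big)_+\Bigm|D\Big]\ge\frac r4\,P\Big(|U'-U''|\le\frac{rD}4\Bigm|D\Big).$$

The last probability and $J(\sigma D/4)^2$ both increase with $D$. Chebyshev's association inequality gives $\Omega(r)\ge cr\,m(r/4)-Cr^2\ge c\psi(r)$ for small $r$.

**Separation of the two sides.** Call a variable negligible if its mean square is $o(\psi(r))$. Fix $K>0$, and put $\Delta^U=\Delta_{Kr}(U)$ and $\Delta^V=\Delta_{Kr}(V)$. We claim that $\min(\Delta^U,\Delta^V)$ is negligible.

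If $|U|\ge\epsilon D$ or $|V|\ge\epsilon D$, the bound on $f$ makes this minimum at most $2Kr/\epsilon$ for small $r$. Otherwise $|\omega_1|\le\epsilon$ and $|\omega_2|\le2\epsilon/\sigma$. For small $\epsilon$, the subdensity of $\omega_1$ on this event is at most $C\epsilon$. Repeating the proof of (A.3) gives

$$E\min(\Delta^U,\Delta^V)^2\le Cr^2/\epsilon^2+C\epsilon\psi(r).$$

The claim follows by letting $r\to0$ and then $\epsilon\to0$.

By Cauchy–Schwarz, $E\Delta^U\Delta^V=o(\psi(r))$. By (A.2), any mixed difference of $\phi$ over a rectangle within $O(rD)$ of $(U,V)$ is negligible. Up to a negligible term, $g_{r\theta}-g_{r\theta'}$ therefore equals

$$\{\phi(U_{ra},V)-\phi(U_{ra'},V)\}+\{\phi(U,V_{rb})-\phi(U,V_{rb'})\},$$

and the product of the two braces has mean $o(\psi(r))$.

**Stationarity.** Apply the rotation, within $O(r)$ of the identity, that carries the direction of $U_{ra'}$ to that of $U$ in their common plane. The first brace then has the law of $\phi(\tilde U,\tilde V)-\phi(U,\tilde V)$, with unit projections

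$$\tilde U=U+r(a-a')^tX_\perp+O(r^2D),\qquad\tilde V=V+O(rD).$$

Dropping the first remainder has a negligible effect by (A.3), since $\psi(Cr^2)=O(r^2)$. Replacing $\tilde V$ by $V$ adds a negligible mixed difference. As $(a-a')^tX_\perp$ and $\|a-a'\|X_2$ have the same law given $(U,V)$, the first brace has mean square $\Omega(r\|a-a'\|)+o(\psi(r))$. The second brace is treated identically, because $\phi$ is symmetric and $(V,U,Y_2)$ has the law of $(U,V,X_2)$. ∎

### A.3. Maximizers of the Limit Processes

**Lemma 2.** *In (8), let the fields have increment variance $\gamma(\|x-y\|)$, where $\gamma$ is continuous, not identically zero, and satisfies $\gamma(r)\le C\max(r,r^2)$. Then the maximizer $T=(T_a,T_b)$ exists and is unique almost surely. Moreover, $P(T_a=0)=0$, and $P(T_b=0)=0$ if $q\ge2$. Finally, $T_a$ is normal if and only if $\gamma(r)$ is proportional to $r^2$.*

*Proof.* **Existence and uniqueness.** Let $B(\theta)=B_1(a)+B_2(b)$ and $\bar\gamma(r)=\sup_{x\le r}\gamma(x)$. Dudley's entropy bound gives $E\sup_{\|\theta\|\le r}B(\theta)\le Cr$ for $r\ge1$. By Borell's inequality, for each $c>0$ and large $r$,

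$$P\Big(\sup_{\|\theta\|\le2r}B(\theta)\ge cr^2\Big)\le\exp\{-c'r^4/\bar\gamma(2r)\}.\tag{A.6}$$

Summing over dyadic $r$ shows that the criterion tends to $-\infty$, so a maximizer exists.

Now add $y^t\theta$ to the criterion. The maximum is convex in $y$, and each maximizer is a subgradient. The maximizer is therefore unique for almost every $y$. By stationarity of increments, the added term shifts the set of maximizers by $M^{-1}y$ in distribution. Fubini's theorem gives uniqueness at $y=0$.

**No mass at zero.** If $T_a=0$, then $T_b$ maximizes the criterion restricted to $a=0$. That restricted maximizer is unique by the same argument and depends only on $B_2$. Hence, for a fixed unit vector $e$, the event $T_a=0$ implies

$$B_1(re)\le\zeta r+Cr^2\quad\text{for all real }r,\tag{A.7}$$

with $\zeta$ independent of $B_1$. The spectral representation identifies $B_1(re)$ isometrically with $(e^{irx}-1)/(ix)$ in $L^2(\mu)$, for a nonzero locally finite measure $\mu$.

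If $\mu$ is finite, $B_1(re)/r$ converges in $L^2$, from both sides, to a nondegenerate normal variable. Then (A.7) forces this variable to equal $\zeta$, which has probability zero.

If $\mu$ is infinite, Fatou's lemma gives $\gamma(r)/r^2\to\infty$ as $r\downarrow0$. The standard normal variables $B_1(re)/\sqrt{\gamma(r)}$ then tend weakly to zero in $L^2$, since their representatives tend to zero uniformly. We can thus select arbitrarily many of them, at arbitrarily small $r$, with arbitrarily small correlations. Almost surely they exceed 1 along a sequence $r\downarrow0$, which contradicts (A.7). The proof for $T_b$ is the same.

**Normality.** The Lévy–Khinchin formula gives $\gamma(r)=c_0r^2+\gamma_0(r)$, where $c_0\ge0$ and $\gamma_0$ is an increment variance that is $o(r^2)$ at infinity. By the shift property,

$$T=_d M^{-1}N+T^0,$$

where $N\sim N(0,c_0I)$ is independent of the maximizer $T^0$ for $\gamma_0$. If $\gamma_0\equiv0$, then $T$ is normal.

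Conversely, if $T_a$ is normal, Cramér's decomposition theorem makes $T_a^0$ normal or constant. By (A.6), $r^{-2}\log P(\|T^0\|>r)\to-\infty$, so it is constant. By symmetry the constant is zero. The preceding part then forces $\gamma_0\equiv0$. ∎

### A.4. Proofs of Theorems 1 and 2

**Linearization.** The statistic $\hat R_K$ is a $U$-statistic. Also $\hat R_S=\tilde R+3(\hat R_K-\tilde R)/(n+1)$, where $\tilde R$ is the unbiased $U$-statistic of order three. The kernels are sums of products of signs of linear forms, so they form bounded Euclidean classes.

By (T1), the criterion converges uniformly on the product of the spheres. Its limit is continuous and is maximal only at the first canonical pair and its negative. Hence $\hat\theta\to_P0$. The kernel increments tend to zero in $L^2$ as $\theta\to0$. Writing $\hat R(\theta)$ for the sample index of $(U_a,V_b)$, (T1) gives

$$\hat R(\theta)-\hat R(0)=\kappa(\rho(\theta))-\kappa(\rho)+n^{-1/2}\mathbb G_ng_\theta+o_P(1/n)\tag{A.8}$$

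uniformly on shrinking neighborhoods of zero. The drift is $-\frac12\theta^tM\theta+o(\|\theta\|^2)$.

**Upper bound.** Cover $\{\|\theta\|\le r\}$ by $C\epsilon^{-2(d-2)}$ balls of radius $\epsilon^2r$. By (A.1) and (A.4), they yield brackets of size $C\epsilon\sqrt{\psi(r)}$. Thus (T2) gives

$$E\sup_{\|\theta\|\le r}|\mathbb G_ng_\theta|\le C\sqrt{\psi(r)}.$$

Since $\psi(\delta_n)=n\delta_n^4$ and $1/n=O(\delta_n^2)$, (T3) yields $\hat\theta=O_P(\delta_n)$.

For any $\tau_n\asymp\delta_n$, put $f_{n,\theta}=g_{\tau_n\theta}/(\sqrt n\tau_n^2)$. Uniformly on compact sets,

$$\tau_n^{-2}\{\hat R(\tau_n\theta)-\hat R(0)\}=\mathbb G_nf_{n,\theta}-\tfrac12\theta^tM\theta+o_P(1).\tag{A.9}$$

The bounds above verify all conditions of (T2) except Lindeberg's condition and convergence of covariances. They also show that $\hat R(\hat\theta)-\hat R(0)=O_P(\delta_n^2)$.

**The case where (7) holds.** Here $\delta_n\asymp n^{-1/2}$ by (5), and we take $\tau_n=n^{-1/2}$. Let $f^*$ be the Hardy–Littlewood maximal function of $f$. Then $\Delta_r(U)\le2rDf^*(U)$, and

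$$E[D^2f^*(U)^2]\le CE(D)\int(f^*)^2<\infty.$$

The same holds for $V$. On each ball, the $f_{n,\theta}$ therefore have a fixed square integrable envelope. By (A.2), $\phi$ is locally Lipschitz off the axes, and so is differentiable almost everywhere. Thus $f_{n,\theta}\to\theta^t\xi$ in $L^2$, and (T2) and (T3) give the stated normal limit.

Given $(U,V)$, every nonzero linear form in $(X_\perp,Y_\perp)$ is almost surely nonzero. A singular $E\xi\xi^t$ would therefore force a partial derivative of $\phi$ to vanish almost everywhere near the origin. This is impossible, because the mixed differences there are positive. Dominated convergence also gives

$$\Omega(r)/r^2\to E[X_2^2\,\partial_u\phi(U,V)^2]\in(0,\infty).$$

Both sides of the equivalence in Theorem 2(a) thus hold in this case.

**The case where (7) fails.** Now $n\tau_n^2\to\infty$. Since $g_\theta$ is bounded, $|f_{n,\theta}|=o(\sqrt n)$ uniformly, and Lindeberg's condition holds. By (A.1), (A.4), Lemma 1, and the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which

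$$\Omega(\tau_nr)/(n\tau_n^4)\to\gamma(r)\quad\text{for all }r\ge0.$$

The limit is continuous, with $\gamma(1)>0$ and $\gamma(r)\le C\max(r,r^2)$. By (A.5), the process (A.9) converges along this subsequence to the criterion of Lemma 2. Hence $\hat\theta/\tau_n\to_dT$.

With $\tau_n=\delta_n$, no subsequential limit of $\hat a/\delta_n$ or $\hat b/\delta_n$ has mass at zero. This completes the proof of Theorem 1.

In Theorem 2(b), $\Omega\asymp\psi$ and (A.1) imply $\tau_n\asymp\delta_n$ and $1/2\le H\le1$. Every subsequential limit is $\gamma(r)=r^{2H}$, which proves (b). Taking $H=1$ gives sufficiency in (a); a suitable $\tau_n$ exists because $\Omega$ is continuous and $\Omega(r)/r^4\to\infty$.

For necessity, suppose that $c_n\hat a$ has a nonsingular normal limit, and let $s_j\downarrow0$. With $n_j=\lceil m(s_j)/s_j^3\rceil$ we have $\delta_{n_j}\asymp s_j$. Along a subsequence we may therefore take $\tau_{n_j}=s_j$ and obtain $\hat a/s_j\to_dT_a$. Since $T_a\ne0$ almost surely, $c_{n_j}s_j$ stays bounded away from zero and infinity. So $T_a$ is normal, and Lemma 2 gives $\Omega(rs_j)/\Omega(s_j)\to r^2$ along this subsequence. As $(s_j)$ was arbitrary, $\Omega(r)/r^2$ is slowly varying. ∎

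### A.5. Proof of Corollary 1

Condition (7) holds exactly when $\nu>1$, which gives (a). Since $f$ is bounded,

$$\int\{F(u+x)-F(u)\}^2du\le C\min(x^2,|x|).\tag{A.10}$$

Also $\phi(u,-\infty)=\chi(-u)$. The function $\chi$ is nonconstant, because $\chi(\infty)-\chi(-\infty)$ equals 4 for Kendall and 6 for Spearman.

For $\nu<1$, substituting $x=rX_2$ and $z=rZ$ gives

$$\frac{\Omega(r)}{r^{1+\nu}}=c_\nu\iiint\frac{\{\phi(u+x,\rho u+\sigma z/r)-\phi(u,\rho u+\sigma z/r)\}^2}{\{r^2(\nu+u^2)+x^2+z^2\}^{(\nu+3)/2}}\,du\,dx\,dz.$$

Dominated convergence applies by (A.2) and (A.10), since $\int\min(x^2,|x|)|x|^{-\nu-2}dx<\infty$. The limit is $K_\nu\in(0,\infty)$, and Theorem 2(b) gives (c).

For $\nu=1$, polar coordinates $(X_2,Z)=\ell(\cos t,\sin t)$ give $\Omega(r)=\pi^{-2}r^2\int_0^\infty\Psi(r,\ell)\,d\ell/\ell$. Here, with $v=\rho u+\sigma\ell\sin t$,

$$\Psi(r,\ell)=\int_0^{2\pi}\!\!\int\Big\{\frac{\phi(u+r\ell\cos t,v)-\phi(u,v)}{r\ell}\Big\}^2\frac{\ell^4}{(1+u^2+\ell^2)^2}\,du\,dt.$$

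By (A.10), $\Psi\le C\min\{\ell^4,1,(r\ell)^{-1}\}$. At the Cauchy distribution, the derivatives (3) are continuous and converge locally uniformly in $u$ as $v\to\pm\infty$. The difference quotient is bounded by $Cf^*(u)$. Hence $\Psi\to\pi\int(\chi')^2$ when $\ell\to\infty$ and $r\ell\to0$.

It follows that $\Omega(r)\sim K_1r^2\log(1/r)$, so Theorem 2(b) applies with $\tau_n^2=K_1\log n/(2n)$. For Kendall, $\chi'=4f$ and $\int f^2=1/(2\pi)$. Thus $K_1=8/\pi^2$, while $M=2A/(\pi\sigma)$. ∎

### A.6. Proofs of the Propositions

*Proof of Proposition 1.* Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. By (3),

$$\partial_u\phi(u,\rho u+\sigma z)=4E\big[S^{-1}\varphi(u/S)\{2\Phi(z/S)-1\}\big].$$

Square this expression using $S_2,S_3$, and let $S_1$ be the scale of the observation. Given the scales, the expectation in (9) is 16 times a product of three factors:

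- $EX_2^2=S_1^2$;
- the density of $(U-U',U-U'')$ at the origin, which is $L/(2\pi S_1^2)$;
- $E[\operatorname{sign}(Z-Z')\operatorname{sign}(Z-Z'')]=(2/\pi)\arctan L$.

Since $\kappa'(\rho)=2/(\pi\sigma)$, the equality in (10) follows.

Let $L_1,L_2,L_3$ be the versions of $L$ with $S_1^2,S_2^2,S_3^2$ in the numerator. Then $L_1L_2+L_1L_3+L_2L_3=1$, so their arctangents sum to $\pi/2$. Hence $E\arctan L=\pi/6$. Jensen's inequality for $x\tan x$ gives the lower bound. ∎

*Proof of Proposition 2.* Choose $K$ such that $\ell(u)=\partial_u\phi(u,K)-\partial_u\phi(u,-K)$ satisfies $\int_{-K}^K\ell^2>0$. On $\mathcal E\cap\{\sigma D\ge4K\}$, monotonicity gives $\partial_u\phi(U,V)-\partial_u\phi(U,V^*)\ge\ell(U)\ge0$. Therefore

$$4E[X_2^2\,\partial_u\phi(U,V)^2]\ge E\big[X_2^2\{\partial_u\phi(U,V)-\partial_u\phi(U,V^*)\}^2\big]\ge c\,E[D\,1\{\sigma D\ge4K\}]\int_{-K}^K\ell^2=\infty.\qquad∎$$

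### A.7. Proof of Theorem 3

**Fisher consistency.** Take $k$ independent planar marginals of $W$, with sample covariance matrix $\hat\Sigma$. Projecting them on the unit vectors at angles $0$ and $\vartheta\in(0,\pi)$ gives a sample from $F_{\cos\vartheta}$. Its weight $w$ does not depend on $\vartheta$, by affine invariance. The choice of $\eta$ ensures $P(w>0)>0$.

Let $\Theta(x)$ be a continuous polar angle of $\hat\Sigma^{1/2}(\cos x,\sin x)^t$. Then $\Theta'>0$, $\Theta(x+\pi)=\Theta(x)+\pi$, and the sample correlation is $\cos\{\Theta(\vartheta)-\Theta(0)\}$. By sphericity, the increments of $\Theta$ are stationary jointly with $w$. Thus $E\Theta'(0)=1$ and

$$\kappa(\cos\vartheta)=Ew-\int_0^\vartheta E\big[w\,\Theta'(0)\sin\{\Theta(0)-\Theta(-x)\}\big]dx.\tag{A.11}$$

The integrand is continuous and positive on $(0,\pi)$. This proves the assertion about $\kappa'$.

**An envelope.** For $k$ observations, let $z_i(\theta)$ be the value of $(U_a,V_b)$ at the $i$th one, and put $z_i=z_i(0)$. Set

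$$h_\theta=h(\mathbf z(\theta)),\qquad\bar h_r=\sup_{\|\theta\|\le r}|h_\theta-h_0|.$$

Condition on the radii and relabel so that $D_1\le\dots\le D_k$. Each point moves by at most $rD_k$ when $\|\theta\|\le r$. Let $s>0$ be the width, that is, the smallest altitude, of the triangle $z_1z_2z_3$.

Barycentric coordinates with respect to this triangle are $C/s$-Lipschitz. Being ratios of signed areas, they are bounded by $2/\eta$ at all $k$ points when $\lambda(\mathbf z)\ge\eta/2$.

Suppose the points move by at most $\epsilon s$, with $\epsilon\le\epsilon_0$ small, and that $h$ is nonzero before or after the move. In barycentric coordinates, both configurations are then bounded and all areas change by $O(\epsilon)$. So $\lambda$ changes by $O(\epsilon)$, and $\lambda(\mathbf z)\ge\eta/2$. The correlation also changes by $O(\epsilon)$, since both original coordinates have range at least $s$. Consequently,

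$$\bar h_r\le Cr\,\Xi+2\cdot1_{\mathcal A_r},\tag{A.12}$$

where

$$\Xi=\frac{D_k}{s}\,1\{\lambda(\mathbf z)\ge\eta/2\},\qquad\mathcal A_r=\{\bar h_r>0,\ \epsilon_0s<rD_k\}.$$

We show that $E\Xi^2<\infty$ and $P(\mathcal A_r)=o(r^2)$. If a set $\mathcal S$ lies in a strip of width $x$ and in the centered disk of radius $y$, then

$$P(z_i\in\mathcal S\mid D_i)\le C\,\frac{x}{D_i}\min\Big(1,\frac y{D_i}\Big).\tag{A.13}$$

This holds because the projections of $z_i/D_i$ have uniformly bounded densities, and its planar density is bounded near the origin.

Given $z_1,z_2,z_3$, the event $\lambda\ge\eta/2$ confines $z_{k-1}$ and $z_k$ to such a set with $x=Cs$ and $y=CD_3$. The conditional mean of $\Xi^2$ is therefore at most

$$C\,\frac{D_k^2}{s^2}\cdot\frac{sD_3}{D_{k-1}^2}\cdot\frac{sD_3}{D_k^2}\le C.$$

On $\mathcal A_r$, there is a $\theta$ with $\|\theta\|\le r$, possibly zero, such that $\lambda(\mathbf z(\theta))>\eta$. The first triangle of $\mathbf z(\theta)$ has width at most $CrD_k$. Let $i,j\le3$ index its longest side, and let $l$ index the remaining vertex. Using the bounded barycentric coordinates and moving back to $\theta=0$, all points lie within $CrD_k$ of the segment

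$$\{z_i+t(z_j-z_i):|t|\le C\}.$$

For each of the three possible pairs $(i,j)$, condition on $z_i,z_j$. Apply (A.13) to $z_k,z_{k-1},z_l$, with $x=CrD_k$ and $y=C(D_3+rD_k)$. Given the radii, the probability of $\mathcal A_r$ is at most

$$Cr\Big(r+\frac{D_3}{D_k}\Big)\min\Big(1,\frac{rD_k}{D_{k-1}}\Big)\min\Big(1,\frac{rD_k}{D_1}\Big)\le Cr^2\min\Big(1,\frac{rD_k}{D_1}\Big).$$

Dominated convergence gives $P(\mathcal A_r)=o(r^2)$.

**Asymptotic normality.** The kernel is locally Lipschitz on noncollinear configurations, and $\mathbf z$ has a density. Hence $h_\theta$ almost surely has a derivative $\dot h$ at zero, with $\|\dot h\|\le C\Xi$. By (A.12) and dominated convergence,

$$E\bar h_r^2=O(r^2),\qquad E\sup_{\|\theta\|\le r}|h_\theta-h_0-\theta^t\dot h|^2=o(r^2).\tag{A.14}$$

Since $Eh_\theta$ is maximal at zero, $E\dot h=0$.

The kernels and both families in (A.14) are semialgebraic if $\dot h$ is treated as an extra data coordinate. They are therefore VC-subgraph classes (Stengle and Yukich 1989). A $U$-statistic is an average over permutations of means of $\lfloor n/k\rfloor$ independent blocks, so (T4) applies to it by Jensen's inequality.

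This gives uniform convergence of the criterion and hence consistency. The first bound in (A.14) and (T3) then give $\hat\theta=O_P(n^{-1/2})$. The second bound gives, uniformly on compact sets,

$$n\{\hat R(\theta/\sqrt n)-\hat R(0)\}=\theta^t\sqrt n\,\mathbb U_n\dot h-\tfrac12\theta^tM\theta+o_P(1),$$

where $\mathbb U_n\dot h$ is the $U$-statistic with kernel $\dot h$. By Hoeffding (1948), $\sqrt n\,\mathbb U_n\dot h$ is asymptotically normal with covariance $k^2\operatorname{cov}(E[\dot h\mid W_1])$, now in the original labeling. Part (a) follows from (T3).

**Efficiency.** At the normal distribution with $q=1$, $X_\perp$ is standard normal and independent of $(U,V)$. Writing $z_i=(u_i,v_i)$, we obtain

$$\mathrm{ASV}(R_{k,\eta})=\frac{k^2E\big(E[\partial_{u_1}h\mid z_1]\big)^2}{\rho^2\kappa'(\rho)^2}.$$

Translation invariance of $h$ and Gaussian integration by parts give

$$E[\partial_{u_1}h\mid z_1]=-\sigma^{-2}\sum_{i\ge2}E[(u_i-\rho v_i)h\mid z_1].$$

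As $\eta\to0$, the numerator therefore converges to its value for $h=R_P$. By (A.11), so does $\kappa'(\rho)$. For $h=R_P$, Jensen's inequality and symmetry bound the numerator by

$$kE\sum_i(\partial_{u_i}R_P)^2=E\,\frac{k(1-R_P^2)}{\sum_i(u_i-\bar u)^2},$$

which tends to $1-\rho^2$ as $k\to\infty$.

In the same limit $\hat\Sigma\to I$ in probability. Hence $\Theta'(0)\to1$ in probability, and also in $L^1$ because it is positive with mean one. Formula (A.11) with $w=1$ gives $\kappa'(\rho)\to1$. Thus

$$\limsup_{k\to\infty}\,\lim_{\eta\to0}\mathrm{ASV}(R_{k,\eta})\le\frac{1-\rho^2}{\rho^2},$$

which is the Pearson variance. This proves (b). ∎

## References

Alfons, A., Croux, C., and Filzmoser, P. (2017), "Robust Maximum Association Estimators," *Journal of the American Statistical Association*, 112, 436–445.

Croux, C., and Dehon, C. (2010), "Influence Functions of the Spearman and Kendall Correlation Measures," *Statistical Methods & Applications*, 19, 497–515.

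Fan, Y., Han, F., Li, W., and Zhou, X.-H. (2020), "On Rank Estimators in Increasing Dimensions," *Journal of Econometrics*, 214, 379–412.

Han, A. K. (1987), "Non-Parametric Analysis of a Generalized Regression Model: The Maximum Rank Correlation Estimator," *Journal of Econometrics*, 35, 303–316.

Hodges, J. L., and Lehmann, E. L. (1956), "The Efficiency of Some Nonparametric Competitors of the t-Test," *The Annals of Mathematical Statistics*, 27, 324–335.

Hoeffding, W. (1948), "A Class of Statistics With Asymptotically Normal Distribution," *The Annals of Mathematical Statistics*, 19, 293–325.

Jin, J., and Cui, H. J. (2010), "Asymptotic Distributions in the Projection Pursuit Based Canonical Correlation Analysis," *Science China Mathematics*, 53, 485–498.

Kim, J., and Pollard, D. (1990), "Cube Root Asymptotics," *The Annals of Statistics*, 18, 191–219.

McKeague, I. W., and Sen, B. (2010), "Fractals With Point Impact in Functional Linear Regression," *The Annals of Statistics*, 38, 2559–2586.

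Oja, H. (1983), "Descriptive Statistics for Multivariate Distributions," *Statistics & Probability Letters*, 1, 327–332.

Scarsini, M. (1984), "On Measures of Concordance," *Stochastica*, 8, 201–218.

Sherman, R. P. (1993), "The Limiting Distribution of the Maximum Rank Correlation Estimator," *Econometrica*, 61, 123–137.

Sherman, R. P. (1994), "Maximal Inequalities for Degenerate U-Processes With Applications to Optimization Estimators," *The Annals of Statistics*, 22, 439–459.

Stengle, G., and Yukich, J. E. (1989), "Some New Vapnik–Chervonenkis Classes," *The Annals of Statistics*, 17, 1441–1446.

van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge: Cambridge University Press.

van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.
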